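# Conditioning Away the Connectome: Exact Erasure of Causal Edges in Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CITS algorithm deletes an edge whenever some subset of a time window makes its endpoints conditionally independent. Such a deletion is usually considered safe because accidental independences have measure zero. We ask whether it remains safe as the window grows, and show that it does not. In a large Gaussian vector autoregression with random weights, with probability tending to one, every edge between distinct neurons is cancelled exactly by conditioning on a suitable subset of the past. In small and sparse networks, including two mutually exciting neurons, exact cancellation occurs on an open set of parameters. The cancelling sets are generically infinite, but their finite truncations leave only exponentially small dependence. We deduce that CITS with a polynomially decaying threshold tolerates an assumed Markov order of a small multiple of $\log n$, and loses precisely the cancellable edges at a large multiple.

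## 1 Introduction

Constraint-based causal discovery treats one conditional independence as sufficient evidence against an edge. The CITS algorithm of Biswas et al. [1] applies this rule to every subset of a window of $2\tau+1$ time points, where $\tau$ is a Markov order supplied by the user. Its consistency proof assumes faithfulness and sets the threshold below the weakest nonzero dependence in the window.

A process of order one also has order $\tau$ for every $\tau\ge1$, so a generous choice of $\tau$ appears cautious. This raises a question: can a longer window make a true edge disappear, even when the parameters have not been tuned?

Existing theory suggests that it cannot. In finite Bayesian networks, unfaithful parameters form a null set [2,3], and faithful networks form an open dense set [4]. Almost-sure faithfulness has also been studied for time series, with finite sets of variables [5,6]. Near-cancellations can occupy a large volume [7], but they surround exact cancellations that occupy none. Supplementary S1 discusses this work further.

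The past of a time series, however, has uncountably many subsets. Each cancels a given edge only on a null set of parameters. We show that these null sets together can fill an open set, and can carry nearly all the probability in a large random network. The pattern of conditioned variables acts as a digit expansion, in which each earlier digit makes a finer adjustment to one conditional covariance. When successive adjustments leave no gaps, the value zero is attained exactly.

## 2 Erasable Edges: A Framework for Conditioning on Long Windows

### 2.1 Gaussian Structural Causal Model

We consider the stationary process in $\mathbb R^p$ given by
$$X_t=AX_{t-1}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. }N(0,Q),\tag{1}$$
where $Q$ is positive diagonal and $A$ is stable, meaning that its spectral radius is below one. There are no latent variables or concurrent effects. The rolled graph has an edge $u\to v$ when $A_{vu}\ne0$.

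For a directed graph $G$ on $[p]=\{1,\dots,p\}$, let $\Theta_G$ consist of all such $\theta=(A,Q)$ with $A$ supported on $G$. It is a connected open subset of a Euclidean space. For $T\in\{0,1\}$, put $V_T=[p]\times\{t\in\mathbb Z:t\le T\}$. Given an edge $e=(u\to v)$, write $y_1=(u,-1)$, $y_2=(v,0)$ and
$$\Phi_S=\operatorname{Cov}(X_{y_1},X_{y_2}\mid X_S),\qquad S\subseteq V_T\setminus\{y_1,y_2\}.$$

**Definition 1.** A set $S$ *erases* $e$ if $\Phi_S=0$, or equivalently if $X_{y_1}$ and $X_{y_2}$ are independent given $X_S$. The edge is *erasable* if some $S\subseteq V_0\setminus\{y_1,y_2\}$ erases it.

Erasing an edge of nonzero weight violates adjacency faithfulness [8], the part of faithfulness that protects true edges.

### 2.2 Conditional Covariance and the Precision Operator

The map $x\mapsto(x_t-Ax_{t-1})_t$ is bounded and boundedly invertible on $\ell^2(V_T)$. The covariance operator of $X_{V_T}$ therefore has a bounded symmetric inverse $K$. It is block tridiagonal, with
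$$K_{t,t-1}=-Q^{-1}A,\qquad K_{t,t}=R:=Q^{-1}+A^\top Q^{-1}A\quad(t<T),\qquad K_{T,T}=Q^{-1}.$$
Choose $0<m<M$ with $mI\preceq K\preceq MI$, and set $q=1-m/M$.

**Lemma 1.**

1. For $U=V_T\setminus S$, the conditional covariance of $X_U$ given $X_S$ is $K_{UU}^{-1}$.
2. If $S$ and $S'$ agree at all times $t\ge-\ell$, then $|\Phi_S-\Phi_{S'}|\le2q^\ell/m$.
3. Each $\Phi_S$ is analytic on $\Theta_G$ and not identically zero. Around every parameter there is a complex ball to which all the $\Phi_S$ extend holomorphically with a common bound.

*See Supplementary S2.1 for the proof.*

### 2.3 Constructing an Erasing Set

We specify the set $U$ of variables that are *not* conditioned on. A *head* is a finite set $H\subset V_T$ containing $y_1,y_2$ whose earliest time slice is a single node $o=(h,s)$, with $s\le-2$. A sequence $\mathbf J=(J_1,J_2,\dots)$ of subsets of $[p]$ defines a *tail*
$$\Lambda=\bigcup_{k\ge1}\Big((J_k\times\{s-2k+1\})\cup\{(h,s-2k)\}\Big).$$
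Take $U=H\cup\Lambda$. Throughout, to *eliminate* nodes means to take the corresponding Schur complement.

Since $K$ couples only equal or adjacent times, eliminating $\Lambda$ just subtracts the scalar $x(\mathbf J)=K_{o\Lambda}K_{\Lambda\Lambda}^{-1}K_{\Lambda o}$ from $K_{oo}$. Let $F(x)$ be the off-diagonal entry left after eliminating $H\setminus\{y_1,y_2\}$ from $K_{HH}-xe_oe_o^\top$. By Lemma 1,
$$\operatorname{sign}\Phi_{V_T\setminus U}=-\operatorname{sign}F(x(\mathbf J)).\tag{2}$$

Let $b_j\in\mathbb R^2$ list the entries of $K$ joining $(j,s-1)$ to $(h,s)$ and to $(h,s-2)$. Let $B_J$ have rows $b_j$, $j\in J$. Eliminating two tail slices acts on the subtracted scalar by the map
$$f_J(x)=E_{11}+\frac{E_{12}^2}{R_{hh}-E_{22}-x},\qquad E=E(J)=B_J^\top R_{JJ}^{-1}B_J.\tag{3}$$

**Lemma 2.** Let $\mathcal J$ be a family of subsets of $[p]$, and let $\mathcal I$ be an open interval inside $D=[0,d]$. Suppose that:

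- (a) each $f_J$, $J\in\mathcal J$, maps $D$ into $D$ and satisfies $0<f_J'<1$ there;
- (b) $\mathcal I\subseteq\bigcup_{J\in\mathcal J}f_J(\mathcal I)$;
- (c) $F$ is defined and strictly monotone on $D$, and has a zero in $\mathcal I$.

Then some $S\subseteq V_T\setminus\{y_1,y_2\}$ erases $e$. Moreover, $S$ is a pointwise limit of finite sets with $\Phi>0$, and also of finite sets with $\Phi<0$.

*See Supplementary S2.2 for the proof.*

## 3 Typical Large Networks Lose Every Connection

Our first model is a linear recurrent network with a leak and random weights. Taking $a$ near one and $g$ small below gives the Euler discretization of a continuous-time network at a fine time step.

**Theorem 1 (Erasure of All Connections).** Fix $a\in\mathbb R$ and $g>0$ with $|a|+g<1$. Let $Q=I$ and $A=aI+W$, where the entries of $W$ are independent $N(0,g^2/p)$. With probability tending to one as $p\to\infty$, the matrix $A$ is stable and all $p(p-1)$ edges between distinct neurons are erasable. If $a=0$, all self-loops are erasable as well.

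*See Supplementary S2.3 for the proof.*

The true rolled graph here is complete. Nevertheless, an exact independence oracle that searches all subsets of $V_0$ finds no connection between any two neurons.

## 4 Erasure Is Robust in Small and Sparse Networks

Neither high dimension nor dense connectivity is necessary.

**Theorem 2 (Open Sets of Exact Cancellation).** Let $G$ contain all self-loops, and let $u\to v$ be any edge of $G$ with $u\ne v$. There is a nonempty open set $\mathcal O\subset\Theta_G$, on which all edge weights are nonzero, with the following properties.

1. At every $\theta\in\mathcal O$, some subset of $V_T$ erases $u\to v$. Here $T=0$ if $u$ has a parent other than itself, and $T=1$ otherwise.
2. The parameters at which a *finite* subset of $V_T$ erases $u\to v$ are dense in $\mathcal O$.

If $v\to u$ is also an edge, $\mathcal O$ can be chosen so that all weights are positive.

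*See Supplementary S2.4 for the proof.*

**Remark 1.** By part 2, the open-and-dense theorem for finite networks [4] fails for stationary time series even if only finite conditioning sets are allowed. Part 1 applies with $T=0$ to the edge $3\to4$ in the graph of the recurrent network benchmark of [1], when that graph is given the dynamics (1).

## 5 CITS Tolerates Only a Logarithmic Markov Order

Define the *margin* of an edge by
$$\mu_\tau(e)=\min\big\{|\rho(X_{y_1},X_{y_2}\mid X_S)|:\ S\subseteq([p]\times\{-2\tau,\dots,0\})\setminus\{y_1,y_2\}\big\},$$
where $\rho$ denotes partial correlation.

**Theorem 3 (Dichotomy for the Margin).** Fix any $G$ and an edge $e$ of $G$.

1. If $e$ is erasable, then $\mu_\tau(e)\le(2M/m)q^{2\tau}$ for all $\tau$. Otherwise $\inf_\tau\mu_\tau(e)>0$.
2. For almost every $\theta\in\Theta_G$ there is $C<\infty$ with $\mu_\tau(e)\ge \exp(-C\tau)$ for all $\tau\ge1$.
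3. In some neighbourhood of $(A,Q)=(0,I)$, the parameters at which $e$ is erasable form a null set.

Thus the margin of an erasable edge is $\exp(-\Theta(\tau))$ at almost every parameter. For fixed $p$, sufficiently weak coupling restores the measure-zero picture.

Now apply CITS to $n$ observations of (1), with $p$ and $\theta$ fixed. The algorithm splits the data into consecutive windows of length $2\tau_n+1$. It deletes a candidate edge into the last slice if some subset of the window gives a sample partial correlation of modulus at most $\gamma_n$.

**Corollary 1.** Let $\gamma_n=n^{-b}$ with $0<b<1/2$, and let $1\le\tau_n=n^{o(1)}$.

1. For almost every $\theta\in\Theta_G$ there is $C_1>0$ such that, if $\tau_n\le C_1\log n$ eventually, CITS returns $G$ with probability tending to one.
2. For every $\theta\in\Theta_G$ there is $C_2<\infty$ such that, if $\tau_n\ge C_2\log n$ eventually, CITS returns $G$ with exactly its erasable edges removed, with probability tending to one.

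*See Supplementary S2.5 and S2.6 for the proofs.*

## Discussion

A longer window can remove true edges from the output of CITS, and neither exact tests nor randomly chosen parameters prevent this. Consistency at a fixed order [1] is unaffected, because it involves only finitely many sets. Its threshold, however, cannot in general be chosen independently of the order.

The failure comes from the unrestricted search. Sets of at most $k$ nodes form a countable family that is compact under pointwise convergence. By Lemma 1, at almost every parameter the margin over these sets stays positive uniformly in $\tau$. Capping the conditioning size at a fixed bound on the in-degree therefore removes the problem while retaining the parental separating sets.

Our results concern Gaussian linear dynamics, where conditional independence is one scalar equation. The erasing set depends on the edge and on the parameters. The constants are not optimized, so Theorem 1 gives no useful estimate of the network size at which erasure becomes common. We have not determined which graphs without self-loops admit open sets of erasure.

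# Supplementary Material

## S1 Faithfulness in Time Series: A Review

The genericity theorems of [2–4] combine finitely many exceptional sets, one for each independence statement. For time series, González-Pérez [5] defines faithfulness through finite node sets, and Schamberg and Coleman [6] take a countable union of null sets. These arguments do not cover arbitrary subsets of the past. Uhler et al. [7] study approximate cancellation in finite graphs. Kennaway [9] obtains robustly vanishing correlations in continuous-time control systems, where the cause is the dynamics and not the choice of conditioning set.

The closest mathematical work concerns Kalman filtering with missing observations. Censi [10] and Kar et al. [11] describe the attainable error covariances through iterated Riccati maps and study their fractal structure. The maps (3) are of this kind. We use them to make the conditional covariance across a true edge vanish, robustly or with high probability.

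The covering argument in Lemma 2 is classical for expansions in non-integer bases. Its stability under perturbation underlies the blenders of Bonatti and Díaz [12], and coverings by contracting Möbius maps appear in [13]. Lemma 1(2) is a form of the decay estimate for inverses of band matrices [14].

## S2 Proofs of the Theoretical Results

### S2.1 Proof of Lemma 1

The covariance operator $\Gamma=K^{-1}$ is bounded above and below. Hence the closed linear span of $X_S$ consists of the combinations with coefficients in $\ell^2(S)$. Gaussian conditioning is projection onto this span, so the conditional covariance is $\Gamma_{UU}-\Gamma_{US}\Gamma_{SS}^{-1}\Gamma_{SU}=K_{UU}^{-1}$.

For part 2, expand
$$K_{UU}^{-1}=M^{-1}\sum_{k\ge0}(I-K_{UU}/M)^k.\tag{4}$$
The $k$th power has norm at most $q^k$. Its $(y_1,y_2)$ entry is a sum over walks of length $k$ ending at time $0$, so it involves only times $t\ge-k$. The terms with $k\le\ell$ therefore agree for $S$ and $S'$. Summing the others gives the bound.

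For part 3, $K$ depends holomorphically on $\theta$. On a complex ball where $\|K(\theta)-K(\theta_0)\|\le m/2$, every $K_{UU}$ is invertible with inverse of norm at most $2/m$. Finally, take $A=\frac12e_ve_u^\top$ and $Q=I$. The off-diagonal entries of $K$ are then nonpositive. All terms of (4) are entrywise nonnegative, and the term $k=1$ is positive at $(y_1,y_2)$. Thus $\Phi_S>0$ at this parameter. ∎

### S2.2 Proof of Lemma 2

We have $x(\mathbf J)=\sup_{z\in\ell^2(\Lambda)}(2K_{o\Lambda}z-z^\top K_{\Lambda\Lambda}z)$, and finitely supported vectors suffice for this supremum. Truncating the tail and eliminating from its earliest end gives
$$x(\mathbf J)=\lim_{n\to\infty}f_{J_1}\circ\dots\circ f_{J_n}(0).$$

Given $x_0\in\mathcal I$, use (b) repeatedly to choose $J_n\in\mathcal J$ and $x_n\in\mathcal I$ with $x_{n-1}=f_{J_n}(x_n)$. Then $x_0=f_{J_1}\circ\dots\circ f_{J_n}(x_n)$. The finitely many maps contract $D$ uniformly, so $x_0=x(\mathbf J)$. Every point of $\mathcal I$ is therefore realized by a tail. Taking $x_0$ to be the zero of $F$ and using (2) gives $S$.

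Now keep $J_1,\dots,J_n$, and replace the rest of the sequence by one realizing a point of $\mathcal I$ above or below $x_n$. By strict monotonicity, the resulting sets have $\Phi$ of either strict sign. They agree with $S$ at times $t\ge s-2n$. By Lemma 1(2), sufficiently long finite truncations of these sets keep their signs. Let $n\to\infty$. ∎

### S2.3 Proof of Theorem 1

Here $T=0$ and $R=I+A^\top A$. Put $\kappa=1+a^2+g^2\in(1,2)$ and $\delta=10^{-3}$. Constants may depend on $a$ and $g$, and $p$ is taken sufficiently large.

**Step 1: A likely event.** The norm and spectral radius of $W$ are at most $2g+o_P(1)$ and $g+o_P(1)$, respectively [15,16]. Together with Gaussian and chi-squared tail bounds, this shows that with probability tending to one, $A$ is stable and
$$I\preceq R\preceq5I,\qquad\max_{i,j}|W_{ij}|\le p^{-1/3},\qquad\max_j|R_{jj}-\kappa|\le p^{-1/3}.\tag{5}$$

Call a list of vectors $b_j\in\mathbb R^k$ *rich* if, for every $\sigma\in\{\pm1\}^k$, at least $\nu p$ indices satisfy $\|\sqrt p\,b_j-\sigma\|_\infty\le\delta$. We claim that for some constant $\nu\in(0,1)$, with probability tending to one, all the lists
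$$b_j=(-A_{hj},-A_{jh}),\quad j\ne h,\tag{6}$$
$$b_j=(R_{uj},-A_{vj},-A_{jh}),\quad j\notin\{u,v,h\},\tag{7}$$
are rich. In (7) we require $h\ne u$, and also $v\ne u$ unless $a=0$.

After scaling by $\sqrt p$, the vectors in (6) are independent with a fixed nondegenerate Gaussian law. For small $\nu$, Hoeffding's inequality makes the failure probability exponentially small.

For (7), first reveal columns $u$ and $h$ of $W$. Except with exponentially small probability, for each sign a fixed positive fraction of the indices have $-\sqrt p\,W_{jh}$ within $\delta$ of that sign and $\sqrt p\,|W_{ju}|\le1$. Suppose also that these two columns satisfy the last two bounds in (5). For the indices just selected, the pairs
$$\sqrt p\,(R_{uj},-A_{vj})=\sqrt p\,\big(aW_{ju}+\langle A_{\cdot u},W_{\cdot j}\rangle,\,-W_{vj}\big)$$
are conditionally independent and Gaussian. Their means have norm at most one, and their covariance is
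$$g^2\begin{pmatrix}|A_{\cdot u}|^2&-A_{vu}\\-A_{vu}&1\end{pmatrix}=g^2\operatorname{diag}(a^2+g^2,1)+o(1).$$
Each pair thus falls in each of the four required squares with probability bounded below. Hoeffding's inequality and a union bound over at most $p^3$ triples prove the claim. The rest of the proof is deterministic.

**Step 2: Steering a Schur complement.** Fix a rich list with $k\le3$. Write $E(J)=B_J^\top R_{JJ}^{-1}B_J$ and $\nu'=\nu\delta^2/250$. Given any sequence of at most $\nu'p$ sign vectors $\sigma_l$, we construct sets $\varnothing=J^0\subset J^1\subset\cdots$, adding one index at a time, such that
$$\big\|\kappa p\,[E(J^l)-E(J^{l-1})]-\sigma_l\sigma_l^\top\big\|_{\max}\le0.01.\tag{8}$$

Suppose that $J=J^{l-1}$ has been chosen, with $|b_j|^2\le4/p$ for $j\in J$. For $j\notin J$, put $r_j=R_{Jj}$ and $w_j=B_J^\top R_{JJ}^{-1}r_j$. Block inversion gives
$$E(J\cup\{j\})-E(J)=\frac{(b_j-w_j)(b_j-w_j)^\top}{R_{jj}-r_j^\top R_{JJ}^{-1}r_j}.$$
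By (5),
$$\sum_j\big(|r_j|^2+p|w_j|^2\big)\le25|J|+25p\|B_J\|_F^2\le125|J|.$$
At least $\nu p/2$ unused indices have $\sqrt p\,b_j$ within $\delta$ of $\sigma_l$. One of them therefore satisfies $|r_j|^2+p|w_j|^2\le\delta^2$, and we add it. Then $\sqrt p\,(b_j-w_j)$ is within $2\delta$ of $\sigma_l$ in each coordinate, and the denominator is within $\delta^2+p^{-1/3}$ of $\kappa$. This proves (8).

Set $L=\lfloor\nu'p/4\rfloor$ and $\omega=L/(\kappa p)$. Then $\omega<10^{-3}$, and $\omega$ tends to a positive constant. Take $D=[0,5\omega]$ and $\mathcal I=(2\omega,3\omega)$. Fix the edge $u\to v$ and any $h\ne u$.

**Step 3: The tail.** Apply Step 2 to (6), with $\sigma_l=(1,1)$ for $l\le4L$. Let $\mathcal J=\{J^l:L\le l\le4L\}$ and $f_l=f_{J^l}$. Every entry of $E(J^l)$ lies between $0.99\,l\omega/L$ and $1.01\,l\omega/L$. On $D$, the denominator in (3) lies in $[1/2,3]$. Hence
$$0\le f_l-E_{11}(J^l)\le33\omega^2,\qquad\omega^2/10\le f_l'\le66\omega^2.$$
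This gives condition (a), and also $f_L<2\omega$ and $f_{4L}>3\omega$.

Each interval $f_l(\mathcal I)$ has length at least $\omega^3/10$, whereas $\sup_D|f_{l+1}-f_l|=O(1/p)$ by (8). Consecutive intervals therefore intersect. Their union is an interval with points on both sides of $\mathcal I$, which proves (b).

**Step 4: The head.** Apply Step 2 to (7). Use $(1,1,1)$ for the first $L$ steps, then alternate $(1,-1,1)$ and $(-1,1,1)$ for $2L$ steps. Call the resulting sets $\tilde J^l$. For $L\le l\le3L$, the matrix $E=E(\tilde J^l)$ satisfies
$$|E_{12}-(2-l/L)\omega|\le0.03\omega,\qquad |E_{13}-\omega|,\ |E_{23}-\omega|\le0.03\omega+O(1/p),$$
and $0\le E_{33}\le3.03\omega$.

Take $o=(h,-2)$ and $H_l=\{y_1,y_2,o\}\cup(\tilde J^l\times\{-1\})$. The vector (7) lists the entries of $K$ joining $(j,-1)$ to $y_1,y_2,o$. Eliminating $\tilde J^l\times\{-1\}$ thus leaves $P=K^\circ-E$, where $K^\circ$ is the block of $K$ on these three nodes. Its off-diagonal entries are $-A_{vu}$, $-A_{uh}$ and $0$, all of modulus at most $p^{-1/3}$. The head function is
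$$F_l(x)=P_{12}-\frac{P_{13}P_{23}}{P_{33}-x}.$$

Here $|P_{13}|,|P_{23}|\in[0.9\omega,1.1\omega]$, and $P_{33}-x\in[1/2,3]$ on $D$. It follows that on $D$,
$$|F_l'|\ge\omega^2/12,\qquad F_L<0<F_{3L},\qquad|F_{l+1}-F_l|=O(1/p).$$
Consecutive intervals $F_l(\mathcal I)$ again intersect, so one of them contains zero. The corresponding head satisfies (c), and Lemma 2 erases the edge. All bounds are uniform over the edges. ∎

### S2.4 Proof of Theorem 2

We find one parameter at which Lemma 2 applies with strict inequalities. Set $Q=I$, $A_{uu}=a$, $A_{vv}=c$ and $A_{vu}=\eta$, with $\eta>0$ small. Put $\lambda=0.95$. Entries of $A$ not mentioned are zero for now. We use one of three configurations.

- **Reciprocal case**, when $v\to u$ is an edge. Take $T=0$, $h=u$, $a=\lambda$, $c=1/2$ and $A_{uv}=r\eta$. The free parameter is $r>0$, and
$$H=\{(v,0),(v,-1),(u,-1),(u,-2)\}.$$
- **Chain case**, when instead $z\to u$ is an edge for some $z\notin\{u,v\}$. Take $T=0$, $h=u$, $a=\lambda$, $A_{uz}=1$ and $A_{zz}=1/2$. The free parameter is $c\in(-1,0)$, and
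$$H=\{(v,0),(v,-1),(u,-1),(z,-1),(u,-2),(z,-2),(u,-3)\}.$$
- **Root case**, when $u$ has no other parent. Take $T=1$, $h=v$ and $c=\lambda$. The free parameter is $a\in(0,1)$, and
$$H=\{(u,0),(v,0),(u,-1),(v,-1),(v,-2)\}.$$

In each case $A_{hh}=\lambda$, and $A$ is stable for small $\eta$. All limits below are locally uniform in the free parameter.

**Step 1: The tail.** Let $w$ be the member of $\{u,v\}$ other than $h$. Use the two maps $f_0=f_{\{h\}}$ and $f_1=f_{\{h,w\}}$. At $\eta=0$ both equal $\chi\circ\chi$, where
$$\chi(x)=\frac{\lambda^2}{1+\lambda^2-x}.$$
Fix $d$ with $\lambda^2<d<1+\lambda^2-\lambda$. On $D=[0,d]$ we have $0<\chi'<1$ and $\chi(D)\subset(0,d)$. The map $\chi\circ\chi$ fixes $\lambda^2$, where its slope is $\lambda^4>1/2$. For small $\eta$, condition (a) therefore holds, the fixed points $\xi_0,\xi_1$ of $f_0,f_1$ are close to $\lambda^2$, and both slopes exceed $1/2$ between them.

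To see that the fixed points differ, eliminate $(w,s-1)$ last when computing $f_1$. This expresses $f_1(x)-f_0(x)$ as $\zeta(x)^2$ divided by a positive pivot, where
$$\zeta(x)=-A_{hw}+R_{hw}\pi_1-A_{wh}\pi_2.$$
Here $\pi_1,\pi_2$ solve $R_{hh}\pi_1-\lambda\pi_2=\lambda$ and $(R_{hh}-x)\pi_2=\lambda\pi_1$. They tend to $\lambda,\lambda^2$ as $\eta\to0$ and $x\to\lambda^2$. Since $R_{hw}=\lambda A_{hw}+A_{wh}A_{ww}$,
$$\zeta(\xi_0)=-(1-\lambda^2)A_{hw}-\lambda(\lambda-A_{ww})A_{wh}+o(\eta).$$
In all three cases the leading term is a strictly negative multiple of $\eta$. Hence $f_1(\xi_0)>\xi_0$, and so $\xi_0<\xi_1$.

Put $\mathcal I=(\xi_0,\xi_1)$. Its images are $(\xi_0,f_0(\xi_1))$ and $(f_1(\xi_0),\xi_1)$. Each is more than half as long as $\mathcal I$, which proves (b).

**Step 2: The head to first order.** We have $y^\top Ky=\sum_{t\le T}|y_t-Ay_{t-1}|^2$. For $y$ supported on $H$ this is at least $y_o^2$. Thus $K^x=K_{HH}-xe_oe_o^\top$ is positive definite for $x\in D$, because $d<1$.

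Let $\varphi$ and $\psi$ minimize its quadratic form subject to taking the values $(1,0)$ and $(0,1)$, respectively, at the nodes $y_1,y_2$. Then $F=\varphi^\top K^x\psi$. At $\eta=0$ neuron $v$ is decoupled, so $F=0$. Thus $F/\eta$ extends analytically to $\eta=0$, with value $\dot F=\varphi^\top(\partial_\eta K^x)\psi$. The derivatives of the minimizers do not contribute, by their optimality equations.

At $\eta=0$, write $\varphi_t=\varphi_{(u,t)}$ and $\psi_t=\psi_{(v,t)}$, extended by zero outside $H$. With $r=0$ in the last two cases,
$$\dot F=-\sum_{t\le T}\big[\varphi_{t-1}(\psi_t-c\psi_{t-1})+r\psi_{t-1}(\varphi_t-a\varphi_{t-1})\big].$$

*Reciprocal case.* Here $\psi_{-1}=c/(1+c^2)$ and $\varphi_{-2}=\chi(x)/a$, so
$$\dot F(x)=\frac{rac-1-c\chi(x)/a}{1+c^2}.$$
At $x=\lambda^2$ this changes sign at $r=1+1/(ac)$.

*Chain case.* The vector $\psi$ has the same form, so $\dot F=-(1+c\varphi_{-2})/(1+c^2)$. Put $\Delta_1=1-a\varphi_{-2}$ and $\Delta_2=-a$. Minimizing over the node $(u,-3)$ leaves
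$$(1-\chi(x))\varphi_{-2}^2+(\Delta_1-z_1)^2+(\Delta_2-z_2)^2+z_1^2+(z_2-z_1/2)^2+z_2^2/4,$$
where $z_1,z_2$ are the values at $(z,-2),(z,-1)$. Minimizing over these two values leaves
$$(1-\chi(x))\varphi_{-2}^2+\frac{41\Delta_1^2-16\Delta_1\Delta_2+41\Delta_2^2}{77}.$$
Therefore
$$\varphi_{-2}=\frac{a(41+8a)}{41a^2+77(1-\chi(x))}.$$
At $x=\lambda^2$ this equals $46.17/44.51>1$. Hence $\dot F(\lambda^2)$ changes sign at $c=-44.51/46.17\in(-1,0)$.

*Root case.* Here $\varphi_0=a/(1+a^2)$ and $c\psi_{-1}=\chi(\chi(x))$, so
$$\dot F(x)=\chi(\chi(x))-1+\frac{\lambda a}{1+a^2}.$$
Since $0<(1-\lambda^2)/\lambda<1/2$, the value $\dot F(\lambda^2)$ changes sign at some $a\in(0,1)$.

In every case $\partial_x\dot F$ has no zero on $D$. The same then holds for $F'$ when $\eta>0$ is small.

**Step 3: Openness.** Let the free parameter range over a small compact interval around its sign change. The midpoint of $\mathcal I$ tends uniformly to $\lambda^2$ as $\eta\to0$. For a fixed small $\eta>0$, the intermediate value theorem therefore gives a parameter at which $F$ vanishes at this midpoint. At that parameter,

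- $f_i(D)\subset(0,d)$ and $0<f_i'<1$ on $D$, for $i=0,1$;
- $\xi_0<\xi_1$, and $f_i'>1/2$ on $[\xi_0,\xi_1]$;
- $F'$ has no zero on $D$, and $F(\xi_0)F(\xi_1)<0$.

The construction of Section 2.3 is valid throughout $\Theta_G$, and these strict conditions involve finitely many entries of $K$. They persist under all small perturbations in $\Theta_G$, including perturbations of $Q$ and of the weights set to zero. Lemma 2 thus applies on a neighbourhood. Removing the hyperplanes where a weight vanishes gives $\mathcal O$. In the reciprocal case the chosen weights are nonnegative, so we may keep only parameters with positive weights.

**Step 4: Finite sets.** Suppose that no finite set erases the edge anywhere in a ball $B\subset\mathcal O$. Then $\Phi_{S'}$ has constant sign on $B$ for every finite $S'$. Take the set $S$ supplied by Lemma 2 at the centre of $B$. Its two approximating sequences and Lemma 1(2) show that $\Phi_S\ge0$ and $\Phi_S\le0$ throughout $B$. Since $\Theta_G$ is connected, this contradicts Lemma 1(3). ∎

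### S2.5 Proof of Theorem 3

Conditional variances lie in $[1/M,1/m]$, so
$$m|\Phi_S|\le|\rho(X_{y_1},X_{y_2}\mid X_S)|\le M|\Phi_S|.\tag{9}$$

**Part 1.** If $S$ erases $e$, intersect it with the window and apply Lemma 1(2) and (9). Otherwise $S\mapsto|\Phi_S|$ is a positive continuous function on the compact space of all subsets of $V_0\setminus\{y_1,y_2\}$. It therefore has a positive minimum.

**Part 2.** We use the following consequence of the Remez inequality for analytic functions [17]. Let $B\subset\mathbb R^k$ be a ball. Suppose $f$ is holomorphic with $|f|\le M_0$ on the concentric complex ball of ten times the radius, and $\sup_B|f|\ge m_0>0$. Then
$$\operatorname{vol}\{\theta\in B:|f(\theta)|\le\varepsilon\}\le C\varepsilon^\beta\qquad(\varepsilon>0),\tag{10}$$
where $C,\beta>0$ depend only on $B$, $m_0$ and $M_0$.

Take a sufficiently small ball $B$ around any parameter. Lemma 1(3) provides a common $M_0$ for all $\Phi_S$. There is also a common $m_0$. Otherwise some sequence $S_i$ would have $\sup_B|\Phi_{S_i}|\to0$. A subsequence would converge pointwise to a set $S$, and Lemma 1(2) would give $\Phi_S\equiv0$ on $B$, contradicting Lemma 1(3). Hence (10) holds for all $\Phi_S$ with the same constants.

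The window has $2^{p(2\tau+1)}$ subsets. The parameters in $B$ at which one of them gives $|\Phi_S|\le \exp(-C'\tau)$ have volume at most $C\,2^{p(2\tau+1)}\exp(-\beta C'\tau)$. This is summable for large $C'$. The Borel–Cantelli lemma and (9) give the lower bound for all large $\tau$, almost everywhere in $B$.

Almost everywhere, no finite $S$ has $\Phi_S=0$, so the remaining values of $\tau$ are absorbed by enlarging the constant. Countably many such balls cover $\Theta_G$.

**Part 3.** Centre $B$ at $(0,I)$, where $K=I$, and choose $q_0>0$ with $2^pq_0^\beta<1$. On a smaller ball $B'$ we can take $m\ge1/2$ and $q\le q_0$. At any parameter in $B'$ where $e$ is erasable, truncation gives a set supported on times $-\ell,\dots,0$ with $|\Phi_S|\le4q_0^\ell$. By (10), these parameters have outer measure at most $C\,2^{p(\ell+1)}(4q_0^\ell)^\beta$, which tends to zero as $\ell\to\infty$. ∎

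### S2.6 Proof of Corollary 1

There are $N=\lfloor n/(2\tau_n+1)\rfloor$ windows. The autocovariances of (1) are absolutely summable. By Isserlis' formula, each entry of the sample window covariance has mean squared error $O(1/N)$, uniformly in $\tau_n$. The error in Frobenius norm, and hence in operator norm, is $O_P(\tau_n^{3/2}n^{-1/2})$.

Every principal submatrix of the true window covariance has spectrum in $[1/M,1/m]$. Partial correlations are normalized entries of the inverses of these submatrices. Consequently, over all pairs and all conditioning sets,
$$\max|\hat\rho-\rho|=O_P(\tau_n^{3/2}n^{-1/2})=o_P(\gamma_n).$$

Work on the event that this maximum is below $\gamma_n/2$. Every false candidate edge into $(v,0)$ is deleted by conditioning on the parents of $(v,0)$, because $\epsilon_{v,0}$ is independent of all other variables in the window. An edge of $G$ is kept if its margin is at least $2\gamma_n$, and deleted if its margin is at most $\gamma_n/2$.

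Part 1 now follows from Theorem 3(2), on choosing $C_1<b/C$ with $C$ valid for all edges. Part 2 follows from Theorem 3(1), on choosing $C_2>b/(2\log(1/q))$. ∎
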